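# Branching on random level sets is nearly optimal for the separable relaxation of the sum of linear ratios problem in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a sum of $p$ linear ratios in $n$ variables, the separable lower bound on a region is the sum of the minima of the individual ratios. Let $N(\epsilon)$ be the least number of sets, of arbitrary shape, that cover the feasible polytope and on each of which this bound is at least the optimal value minus $\epsilon$. No branch-and-bound method based on this bound can finish with fewer regions. We study the rule that selects a ratio with probability proportional to its range and cuts at a uniformly random level of it. We prove that its expected number of iterations is at most $C(N(\epsilon)+\log_2(2\Delta/\epsilon))$, where $\Delta>\epsilon$ is the sum of the ranges of the ratios. Here $C=(2r\kappa)^{O(r)}$, where $r\le\min\{n,2p\}$ and $\kappa$ is the largest factor by which a denominator varies. For fixed $n$ and $\kappa$, the constant is therefore independent of the numbers of ratios and constraints. An initial subdivision makes the dependence on $\kappa$ polylogarithmic for fixed $n$, at the cost of the size of a triangulation of the polytope. We also characterize $N(\epsilon)$, up to such a constant and the logarithmic term, by packing numbers. In contrast, every rectangular rule in the variable space can lose a factor of order $\epsilon^{-(n-1)}$. All optimality statements refer to the separable bound.

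**Keywords:** sum of linear ratios problem; global optimization; separable relaxation; branching rule; instance optimality

**Mathematics Subject Classification:** 90C26, 90C32, 90C57, 68W20

## 1. Introduction

Sums of many ratios in few variables occur in geometric optimization, for example in minimum-area hull problems [1, 6]. The general problem is NP-hard [15]. It reads

$$
(\mathrm{SLRP}):\quad
\begin{cases}
\min\ f(x)=\displaystyle\sum_{i=1}^p f_i(x),\qquad f_i(x)=\dfrac{d_i^\top x+c_i}{e_i^\top x+g_i},\\[2mm]
\text{s.t. } x\in\chi=\{x\in\mathbb R^n\mid Ax\le b\},
\end{cases}
$$

where $\chi$ is nonempty and bounded and every denominator is positive on $\chi$.

For small $n$, Carlsson and Shi [5] proposed to branch on rectangles in the variable space. Zheng, He, Shi and Yin [19] compute the lower bound on a rectangle from $p$ independent linear programs, bisect the longest edge, and prove an iteration bound of order $\epsilon^{-n}$. Their lower bound is the sum of the minima of the individual ratios. The same separable bound underlies scenario decomposition in stochastic programming [4]. Other algorithms for the SLRP work with simplices [3], with the image space of the ratios [10], or with other outer spaces [14].

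These works raise a question that worst-case estimates do not answer. Once the bound is chosen, where should one branch, and how much can be gained by branching in the best possible way on the given instance? In integer programming, branching rules have been compared with optimal trees in [8]. The closest theory we know concerns Lipschitz optimization. Hansen, Jaumard and Lu [13] compared Piyavskii's method with the best possible method in one variable. Bachoc, Cesari and Gerchinovitz [2] obtained nearly matching instance-dependent bounds in any dimension. In those results a norm is given in advance. For the SLRP, the right shape of a region depends on the ratios and changes from point to point.

This paper answers the question for the separable bound in fixed dimension. We give a randomized rule whose expected tree size is within a constant factor, plus a logarithmic term, of the smallest cover that proves $\epsilon$-optimality (Theorem 3.2). The competing cover may be chosen with full knowledge of the solution, and its sets may overlap and need not be convex. The comparison is made at the same tolerance $\epsilon$. The constant depends only on the dimension and on the variation of the denominators. Theorem 3.3 reduces the latter dependence to a polylogarithmic one, at the cost of an initial subdivision.

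The random cut itself is not new. It is the cut of robust random cut trees [12], applied to the vector of ratios, and it is related to STIT tessellations [16] and the Mondrian process [18]. Sums of packing numbers of near-optimal sets appear in [2]. What we add is the comparison with arbitrary covers, uniformly in the number of ratios. We do not claim that the separable bound gives the fastest method for the SLRP. For fixed $n$, real algebraic algorithms run in polynomial time [17].

Section 2 describes the relaxation and proves a lower bound for all covers. Section 3 presents the algorithm and proves the matching upper bound. Section 4 compares it with other branching rules, and Section 5 concludes.

## 2. Separable relaxation and its certificates

The proofs apply to a wider class of objectives. Let $f=\Phi(f_1,\dots,f_p)$, where $\Phi$ is continuously differentiable and

$$
1/\mu\le \partial_i\Phi\le 1\quad\text{on }\ \prod_{i=1}^p\Big[\min_\chi f_i,\ \max_\chi f_i\Big],\qquad i=1,\dots,p. \tag{2.1}
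$$

The SLRP is the case $\mu=1$. A sum of products of nonzero powers of positive ratios also satisfies (2.1) for some finite $\mu$. To see this, treat each occurrence of a ratio as a separate argument and multiply it by a suitable nonzero constant. This covers generalized fractional multiplicative objectives, which are named as future work in [19].

Write $h_i(x)=e_i^\top x+g_i$, and put

$$
v=\min_\chi f,\qquad r=\dim\operatorname{span}\{d_i,e_i\mid 1\le i\le p\},\qquad \kappa=\max_i\max_{x,y\in\chi}\frac{h_i(x)}{h_i(y)}.
$$

Thus $r\le\min\{n,2p\}$. For a nonempty set $X\subseteq\chi$, define

$$
l_i(X)=\inf_X f_i,\qquad u_i(X)=\sup_X f_i,
$$

$$
LB(X)=\Phi(l_1(X),\dots,l_p(X)),\qquad \omega(X)=\sum_{i=1}^p\big(u_i(X)-l_i(X)\big).
$$

If $X=\{x\mid A'x\le b'\}$ is a polytope, the Charnes–Cooper transformation [7] gives

$$
l_i(X)=\min\{d_i^\top\xi+c_i\zeta\mid e_i^\top\xi+g_i\zeta=1,\ A'\xi\le b'\zeta,\ \zeta\ge0\},
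$$

and $u_i(X)$ is the corresponding maximum. For the SLRP and a rectangle $H$, the lower bound of [19] is exactly $LB(\chi\cap H)$.

Put $\Delta=\omega(\chi)$. We assume $0<\epsilon<\Delta$, since otherwise every feasible point is $\epsilon$-optimal. In particular, $r\ge1$.

**Definition 2.1.** *An $\epsilon$-certificate is a finite family of nonempty subsets $X$ of $\chi$ that covers $\chi$ and satisfies $LB(X)\ge v-\epsilon$ for each member. Its least possible size is denoted by $N(\epsilon)$.*

Suppose that a branch-and-bound method discards a region only when it is infeasible or when its separable bound is at least $UB-\epsilon$, where $UB$ is a feasible objective value. Its nonempty final regions then form an $\epsilon$-certificate. So it needs at least $N(\epsilon)$ regions, whatever space it branches in.

For $x,y\in\chi$, define

$$
\gamma(x)=f(x)-v+\epsilon,\qquad
\delta(x,y)=\sum_{i=1}^p\max\{f_i(x)-f_i(y),0\},
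$$

$$
\rho(x,y)=\delta(x,y)+\delta(y,x)=\sum_{i=1}^p|f_i(x)-f_i(y)|.
$$

Both $\delta$ and $\rho$ satisfy the triangle inequality, and the $\rho$-diameter of $X$ is at most $\omega(X)$. By (2.1) and the mean value theorem,

$$
\frac1\mu\sum_{i=1}^p\big(f_i(x)-l_i(X)\big)\le f(x)-LB(X)\le\omega(X)\qquad(x\in X), \tag{2.2}
$$

$$
\frac{\delta(y,x)}{\mu}-\delta(x,y)\le\gamma(y)-\gamma(x)\le\rho(x,y). \tag{2.3}
$$

Let $B(x,s)=\{y\in\chi\mid\rho(x,y)\le s\}$. A set is *$s$-separated* if its distinct points have $\rho$-distance greater than $s$. The next two lemmas contain the geometric facts about linear ratios that we need.

**Lemma 2.1.** *For $x,y\in\chi$,*

$$
f_i(y)-f_i(x)=\frac{h_i(x)}{h_i(y)}\,\nabla f_i(x)^\top(y-x). \tag{2.4}
$$

*If $y'=x+t(y-x)$ with $0<t\le1$, then*

$$
\delta(x,y)\,\rho(x,y')\le\kappa^2\,\delta(x,y')\,\rho(x,y). \tag{2.5}
$$

*Proof.* Both $h_i(y)(f_i(y)-f_i(x))$ and $h_i(x)\nabla f_i(x)^\top(y-x)$ equal $(d_i-f_i(x)e_i)^\top(y-x)$. This proves (2.4). Applying it to $y$ and $y'$ gives

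$$
f_i(y')-f_i(x)=t\,\frac{h_i(y)}{h_i(y')}\big(f_i(y)-f_i(x)\big).
$$

Hence $\delta(x,y')\ge(t/\kappa)\delta(x,y)$ and $\rho(x,y')\le t\kappa\rho(x,y)$, which imply (2.5). □

**Lemma 2.2.** *Let $x\in\chi$, $s>0$ and $0<\theta\le1$. Put $J(\theta)=(9r\kappa^4/\theta)^r$.*

*(i) $\omega(B(x,s))\le2r\kappa^2s$.*

*(ii) $B(x,s)$ is a union of at most $J(\theta)$ sets $U$ with $\omega(U)\le\theta s$. In particular, a $\theta s$-separated subset of $B(x,s)$ has at most $J(\theta)$ points.*

*Proof.* Write $B=B(x,s)$, $\lambda_i(y)=\nabla f_i(x)^\top(y-x)$ and $L_i=\max_B|\lambda_i|$. By (2.4), the vector $\lambda(y)\in\mathbb R^p$ satisfies $\|\lambda(y)\|_1\le\kappa s$ for $y\in B$.

The set $\lambda(B)$ is compact and spans a space of dimension $q\le r$. Choose $y_1,\dots,y_q\in B$ so that $\lambda(y_1),\dots,\lambda(y_q)$ span a parallelepiped of maximum volume. By Cramer's rule, every vector in $\lambda(B)$ is a combination of these vectors with coefficients in $[-1,1]$. Therefore

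$$
\sum_iL_i\le\sum_{j=1}^q\|\lambda(y_j)\|_1\le r\kappa s. \tag{2.6}
$$

Since $|f_i(y)-f_i(x)|\le\kappa L_i$ on $B$, part (i) follows.

For (ii), define a seminorm on $\mathbb R^n$ by

$$
|w|_*=\max\left\{\max_i\frac{|e_i^\top w|}{\kappa h_i(x)},\ \max_{i:L_i>0}\frac{|\nabla f_i(x)^\top w|}{L_i}\right\}.
$$

Its kernel has codimension at most $r$, and $|y-x|_*\le1$ for $y\in B$. The standard volume argument in the quotient space shows that, for $\tau>0$, the set $B$ is a union of at most $(1+2/\tau)^r$ sets of $|\cdot|_*$-diameter at most $2\tau$.

Let $y,y'$ lie in one of these sets, and put $\varphi_i=h_i/h_i(x)$. Then $\varphi_i\ge1/\kappa$ on $\chi$, and

$$
|\lambda_i(y)-\lambda_i(y')|\le2\tau L_i,\qquad|\varphi_i(y)-\varphi_i(y')|\le2\tau\kappa.
$$

By (2.4),

$$
|f_i(y)-f_i(y')|=\left|\frac{\lambda_i(y)}{\varphi_i(y)}-\frac{\lambda_i(y')}{\varphi_i(y')}\right|\le2\tau\kappa L_i+2\tau\kappa^3L_i\le4\tau\kappa^3L_i.
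$$

By (2.6), each set has $\omega\le4\tau r\kappa^4s$. Take $\tau=\theta/(4r\kappa^4)$. □

**Definition 2.2.** *Let $K=\lceil\log_2(2\Delta/\epsilon)\rceil$. For $k=1,\dots,K$, put $s_k=2^k\epsilon$ and $S_k=\{x\in\chi\mid\gamma(x)\le s_k\}$. Let $P_k$ be the largest size of an $s_k$-separated subset of $S_k$, and put*

$$
W(\epsilon)=\sum_{k=1}^KP_k.
$$

Each $P_k$ is finite by Lemma 2.2. A single member of a certificate can meet all the sets $S_k$, so comparing each $P_k$ separately with $N(\epsilon)$ would lose a factor $K$. The next theorem loses only an additive term.

**Theorem 2.1.** *With $C_1=16\mu\kappa\,(72\mu r\kappa^4)^r$, every $\epsilon$-certificate with $N$ members satisfies*

$$
W(\epsilon)\le C_1(N+K).
$$

*Proof.* We may replace each member by its closure, which does not change its bound. In each member choose a minimizer of $\gamma$ and call it an *anchor*. If $x,y$ lie in the same member $X$, then (2.2) gives

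$$
\delta(x,y)\le\sum_i\big(f_i(x)-l_i(X)\big)\le\mu\gamma(x). \tag{2.7}
$$

Consequently, every $y\in\chi$ has an anchor $a$ with

$$
\gamma(a)\le\gamma(y),\qquad\delta(a,y)\le\mu\gamma(a),\qquad\rho(a,y)\le2\mu\gamma(y). \tag{2.8}
$$

Put $\eta=1/(8\mu^2\kappa^2)$. For an index $k$, write $s=s_k$. Call $k$ *sharp* if there is an anchor $a$ with $\gamma(a)\le s$ such that every anchor $a'$ satisfies

$$
\gamma(a')\le2s\ \text{ and }\ \rho(a,a')\le5\mu s
\quad\Longrightarrow\quad
\gamma(a')\le\eta s\ \text{ and }\ \rho(a,a')\le\eta s. \tag{2.9}
$$

*(i) Sharp indices.* Let $k$ be sharp, with $a$ as above, and let $y\in\chi$ satisfy $\rho(a,y)>s$. By continuity, the segment from $a$ to $y$ contains a point $y'$ with $\rho(a,y')=s$. By (2.3), $\gamma(y')\le2s$.

Let $a'$ be an anchor for $y'$ as in (2.8). Then $\gamma(a')\le2s$ and $\rho(a,a')\le s+4\mu s\le5\mu s$. So (2.9) applies, and

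$$
\delta(a,y')\le\rho(a,a')+\delta(a',y')\le\eta s+\mu\eta s\le2\mu\eta s.
$$

By (2.5), $\delta(a,y)\le2\mu\eta\kappa^2\rho(a,y)=\rho(a,y)/(4\mu)$. Now (2.3) yields

$$
\gamma(y)\ge\frac{\rho(a,y)-\delta(a,y)}{\mu}-\delta(a,y)\ge\frac{\rho(a,y)}{\mu}-2\delta(a,y)\ge\frac{\rho(a,y)}{2\mu}.
$$

Hence $S_k\subseteq B(a,2\mu s)$, and $P_k\le J(1/(2\mu))$ by Lemma 2.2. The sharp indices contribute at most $K\,J(1/(2\mu))$ to $W(\epsilon)$.

*(ii) The other indices.* List the anchors as $a_1,\dots,a_N$ in farthest-first order [11]. Thus $a_1$ is arbitrary, and $a_j$ is a remaining anchor whose $\rho$-distance $\tau_j$ from $\{a_1,\dots,a_{j-1}\}$ is largest. Put $\tau_1=\infty$. The sequence $\tau_j$ is nonincreasing, and it has two properties:

- $\tau_j\le\rho(a_i,a_j)$ whenever $i<j$;
- for each $\sigma>0$, every anchor is within distance $\sigma$ of some $a_j$ with $\tau_j>\sigma$.

Let $k$ be an index that is not sharp, and let $z\in S_k$. We claim that there is an index $j$ such that

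$$
\rho(z,a_j)\le8\mu s,\quad\text{and at least one of }\gamma(a_j),\ \tau_j\text{ lies in }(\eta s/2,\ 6\mu s]. \tag{2.10}
$$

Take an anchor $a$ for $z$ as in (2.8). Then $\gamma(a)\le s$ and $\rho(z,a)\le2\mu s$. Since $k$ is not sharp, some anchor $a'$ satisfies the hypothesis of (2.9) but not its conclusion. If $\gamma(a')>\eta s$, then $a'$ satisfies (2.10).

Otherwise $\eta s<\rho(a,a')\le5\mu s$. Apply the second property with $\sigma=\eta s/2$ to both $a$ and $a'$. The two anchors obtained are distinct, because $\rho(a,a')>2\sigma$. They are within $6\mu s$ of each other and within $8\mu s$ of $z$. By the first property, the later of the two has $\sigma<\tau_j\le6\mu s$. This proves the claim.

For each non-sharp $k$, fix an $s_k$-separated subset of $S_k$ with $P_k$ points, and charge each point to an index $j$ satisfying (2.10). For fixed $j$ and $k$, Lemma 2.2 allows at most $J(1/(8\mu))$ charges. For fixed $j$, the second condition in (2.10) holds for at most

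$$
2\big(1+\log_2(12\mu/\eta)\big)=2\big(1+\log_2(96\mu^3\kappa^2)\big)\le16\mu\kappa
$$

values of $k$. The non-sharp indices therefore contribute at most $16\mu\kappa\,J(1/(8\mu))\,N$. Adding the two contributions proves the theorem. □

## 3. Algorithm and its theoretical analysis

We now show that a simple rule attains the lower bound of Theorem 2.1. We count iterations and linear programs, assuming exact arithmetic and exact sampling from intervals.

### 3.1. Branching rule

Let $X\subseteq\chi$ be a polytope with $\omega(X)>0$. Select an index $i$ with probability

$$
\frac{u_i(X)-l_i(X)}{\omega(X)},
$$

and select $t$ uniformly in $[l_i(X),u_i(X)]$. Replace $X$ by

$$
X^-=\{x\in X\mid d_i^\top x+c_i\le t\,h_i(x)\},\qquad
X^+=\{x\in X\mid d_i^\top x+c_i\ge t\,h_i(x)\}.
$$

Both children are nonempty polytopes. Equivalently, the pair $(i,t)$ is uniform on the disjoint union of the intervals $[l_i(X),u_i(X)]$, whose total length is $\omega(X)$. The rule does not use $\kappa$, $r$ or $\epsilon$.

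### 3.2. Branch-and-bound algorithm

To *evaluate* a polytope $X$, compute all $l_i(X)$ and $u_i(X)$ from $2p$ independent linear programs in $n+1$ variables. Also record a point $x_X\in X$ supplied by one of them.

**Algorithm steps:**

**Step 0:** Evaluate $\chi$. Set $Z=\{\chi\}$, $\hat x=x_\chi$ and $UB=f(\hat x)$.

**Step 1:** Select $X\in Z$ with the smallest value of $LB(X)$. If $UB-LB(X)\le\epsilon$, stop and return $\hat x$.

**Step 2:** Split $X$ by the rule of Subsection 3.1, using fresh random numbers. Replace $X$ in $Z$ by its two children, and evaluate them.

**Step 3:** Let $\hat x$ be the best point recorded so far, set $UB=f(\hat x)$, and return to Step 1.

Let $T$ be the number of executions of Step 2. The algorithm ends with $T+1$ regions and solves $2p(2T+1)$ linear programs.

### 3.3. Global convergence analysis

The members of $Z$ always cover $\chi$, so the region selected in Step 1 has $LB(X)\le v$. If it is split, then by (2.2),

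$$
\omega(X)\ge f(x_X)-LB(X)\ge UB-LB(X)>\epsilon. \tag{3.1}
$$

In particular, the branching rule is defined. Moreover, every $x$ in a split region satisfies

$$
\gamma(x)\le f(x)-LB(X)+\epsilon<2\omega(X). \tag{3.2}
$$

Let $\mathcal T$ be the random tree obtained by starting from $\chi$ and independently splitting every node with $\omega>0$, without stopping. Assigning the random numbers to the positions in the tree in advance, we may regard the tree of the algorithm as a subtree of $\mathcal T$.

The rule can create very thin regions, so we cannot count regions by their volumes. Instead, we count the regions that join two small sets.

**Lemma 3.1.** *Let $\sigma>0$, and let $U,V\subseteq\chi$ be fixed sets with $\omega(U),\omega(V)\le\sigma/4$. Suppose that $\rho(x,y)\ge\sigma$ for some $x\in U$ and $y\in V$. Then*

$$
\mathbb E\sum_{\substack{X\in\mathcal T\\ X\cap U\ne\emptyset,\ X\cap V\ne\emptyset}}\frac1{\omega(X)}\le\frac4\sigma.
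$$

*Proof.* Call a node *live* if it meets both $U$ and $V$. Let $G_i$ be the open interval between $[l_i(U),u_i(U)]$ and $[l_i(V),u_i(V)]$, which is empty if these intervals meet. Then

$$
\sum_i|G_i|\ge\rho(x,y)-\omega(U)-\omega(V)\ge\sigma/2.
$$

For a live node $X$ we have $G_i\subseteq[l_i(X),u_i(X)]$. In particular, $\omega(X)>0$.

If the cut $(i,t)$ of $X$ has $t\in G_i$, neither child is live. This has probability at least $\sigma/(2\omega(X))$. If both children are live, both meet $U$, so $t\in[l_i(U),u_i(U)]$. This has probability at most $\sigma/(4\omega(X))$. Conditionally on $X$, the expected number of live children is therefore at most

$$
1-\frac{\sigma}{4\omega(X)}.
$$

Let $Y_j$ be the number of live nodes at depth $j$. The parent of a live node is live, so

$$
\frac\sigma4\,\mathbb E\sum_{X\text{ live at depth }j}\frac1{\omega(X)}\le\mathbb EY_j-\mathbb EY_{j+1}.
$$

Sum over $j$ and use $Y_0=1$. □

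**Theorem 3.1.** *With $C_2=16r\kappa^2(576r^2\kappa^6)^{2r}$,*

$$
\mathbb ET\le C_2W(\epsilon).
$$

*The algorithm stops with probability one. When it stops, $f(\hat x)\le v+\epsilon$ and $Z$ is an $\epsilon$-certificate.*

*Proof.* Let $X$ be a split region. By (3.1) and $\omega(X)\le\Delta$, there is an index $k\le K$ with $s_{k-1}<2\omega(X)\le s_k$ and $k\ge2$. By (3.2),

$$
X\subseteq S_k,\qquad s_k/4<\omega(X)\le s_k/2. \tag{3.3}
$$

It suffices to show that the expected number of nodes of $\mathcal T$ satisfying (3.3) is at most $C_2P_k$.

Fix $k$, and put $s=s_k$ and $\sigma=s/(8r\kappa^2)$. Fix an $s$-separated set $Q\subseteq S_k$ with $P_k$ points. By maximality, the balls $B(z,s)$ with $z\in Q$ cover $S_k$. For each $z\in Q$, Lemma 2.2 with $\theta=1/(64r\kappa^2)$ covers $B(z,2s)$ by at most

$$
J_0=(576r^2\kappa^6)^r
$$

sets with $\omega\le\sigma/4$. These choices do not depend on the random cuts.

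Let $X$ satisfy (3.3). Its $\rho$-diameter is at most $s/2$, so $X\subseteq B(z,2s)$ for some $z\in Q$. Take $x\in X$, and let $y\in X$ be farthest from $x$. Since $X\subseteq B(x,\rho(x,y))$, Lemma 2.2(i) gives

$$
\rho(x,y)\ge\frac{\omega(X)}{2r\kappa^2}>\sigma.
$$

Thus $X$ meets two sets $U,V$ in the cover of $B(z,2s)$ that satisfy the hypotheses of Lemma 3.1.

There are at most $P_kJ_0^2$ such pairs. For each pair, Lemma 3.1 bounds the expected number of nodes that meet both sets and have $\omega\le s/2$ by

$$
\frac s2\cdot\frac4\sigma=16r\kappa^2.
$$

This proves $\mathbb ET\le C_2W(\epsilon)$, so $T$ is finite with probability one.

At termination, every $X\in Z$ has $LB(X)\ge UB-\epsilon\ge v-\epsilon$. Since some $X\in Z$ has $LB(X)\le v$, we also have $UB\le v+\epsilon$. □

### 3.4. Computational complexity analysis

The main result follows by combining the two bounds.

**Theorem 3.2.** *Assume (2.1) and $0<\epsilon<\Delta$, and let $K=\lceil\log_2(2\Delta/\epsilon)\rceil$. Then*

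$$
N(\epsilon)-1\le\mathbb ET\le C_1C_2\big(N(\epsilon)+K\big),
$$

*where $C_1C_2=(2r\kappa\mu)^{O(r)}$ and the constant in the exponent is absolute. Furthermore,*

$$
\frac{W(\epsilon)}{C_1}\le N(\epsilon)+K\le(C_2+2)\,W(\epsilon).
$$

*For the SLRP, these statements hold with $\mu=1$.*

*Proof.* By Theorem 3.1, the algorithm produces a certificate with $T+1$ members, so

$$
N(\epsilon)\le\mathbb ET+1\le C_2W(\epsilon)+1.
$$

Theorem 2.1, applied to a smallest certificate, gives $W(\epsilon)\le C_1(N(\epsilon)+K)$. Finally, each $S_k$ contains a minimizer of $f$, so $1\le K\le W(\epsilon)$. These inequalities give all the assertions. □

**Remark 3.1.** *Computing the separable bounds of a smallest certificate takes $pN(\epsilon)$ linear programs. For fixed $r$, $\kappa$ and $\mu$, the algorithm finds a certificate, together with an $\epsilon$-optimal point, using $O(p(N(\epsilon)+K))$ linear programs in expectation. Since $r\le\min\{n,2p\}$, this applies both to few variables with arbitrarily many ratios and to few ratios with arbitrarily many variables.*

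If a denominator comes close to zero on $\chi$, then $\kappa$ is large. An initial subdivision replaces the power of $\kappa$ by a power of its logarithm.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, suppose that $\chi$ has a triangulation with $F$ maximal simplices. Then $\chi$ can be covered by*

$$
M\le\min\Big\{(1+\log_2\kappa)^p,\ F\big(2+\log_2((n+1)\kappa)\big)^{n+1}\Big\}
$$

*polytopes on each of which every denominator varies by a factor of at most $3$. If Step 0 evaluates these polytopes, takes them as the initial list $Z$ and keeps the best recorded point, then*

$$
\mathbb ET\le(2r\mu)^{O(r)}\,M\,\big(N(\epsilon)+K\big).
$$

*Proof.* For the first bound on $M$, divide the range of each $h_i$ into at most $1+\log_2\kappa$ intervals whose endpoints have ratio at most $2$. Intersect the corresponding slabs with $\chi$.

For the second bound, consider one simplex, with barycentric coordinates $\alpha_j$. Put $\beta=1/((n+1)\kappa)$. Divide the range of each $\alpha_j$ into $[0,\beta]$ and at most $1+\log_2(1/\beta)$ intervals whose endpoints have ratio at most $2$. Two points $x,y$ in the same resulting polytope satisfy $\alpha_j(x)\le2\alpha_j(y)+\beta$ for all $j$. Since $h_i$ is affine and positive at the vertices,

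$$
h_i(x)\le2h_i(y)+(n+1)\beta\max_\chi h_i\le3h_i(y).
$$

Now fix one of the $M$ polytopes, say $\chi'$. Keep the global quantities $v$, $\gamma$ and $K$, and define $W'$ using the sets $S_k\cap\chi'$. Lemmas 2.1 and 2.2 hold on $\chi'$ with $\kappa=3$.

The proof of Theorem 2.1 does not use that $v$ is attained in the polytope. Applying it to the nonempty intersections of a smallest certificate with $\chi'$ gives $W'\le C_1(N(\epsilon)+K)$, with $\kappa=3$. Inequalities (3.1) and (3.2) still hold for every split region. So the proof of Theorem 3.1 bounds the expected number of splits below $\chi'$ by $C_2W'$, again with $\kappa=3$. Sum over the $M$ polytopes. □

## 4. Comparisons with other branching rules

The comparisons in this section are theoretical and concern the SLRP. We first record what the separable bound can and cannot achieve.

**Corollary 4.1.** *(i) For every instance and $0<\epsilon<\Delta$, we have $\mathbb ET\le(2r\kappa)^{O(r)}(\Delta/\epsilon)^r$.*

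*(ii) Suppose that a global minimizer $x^*$ lies in the interior of $\chi$, and that the gradients $\nabla f_i(x^*)$ span a space of dimension $j\ge1$. Then $N(\epsilon)=\Omega(\epsilon^{-j/2})$ as $\epsilon\to0$.*

*(iii) If, in addition, $j=n$, the minimizer is unique and $\nabla^2f(x^*)$ is positive definite, then $N(\epsilon)$ and $\mathbb ET$ are both $\Theta(\epsilon^{-n/2})$.*

*The implied constants in (ii) and (iii) depend on the instance.*

*Proof.* (i) We have $\chi=B(x,\Delta)$ for any $x\in\chi$. Hence $P_k\le J(s_k/\Delta)$ when $s_k\le\Delta$, and $P_k=1$ for the at most two remaining indices. Sum the geometric series and apply Theorem 3.1.

(ii) Choose a $j$-dimensional affine subspace through $x^*$ along which the Jacobian of $(f_1,\dots,f_p)$ at $x^*$ is injective. Near $x^*$ in this subspace, $\rho(y,y')\ge c\|y-y'\|$ for some $c>0$. Since $\nabla f(x^*)=0$, we have $\gamma\le2\epsilon$ within distance $c'\sqrt\epsilon$ of $x^*$, for some $c'>0$. This part of the subspace therefore contains a $4\epsilon$-separated set with $\Omega(\epsilon^{-j/2})$ points. By (2.7), no member of a certificate contains two of them.

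(iii) Here $f(x)-v\ge c\|x-x^*\|^2$ on $\chi$ for some $c>0$, and $\rho$ is bounded by a multiple of the Euclidean distance. Thus $P_k=O(1+s_k^{-n/2})$ and $W(\epsilon)=O(\epsilon^{-n/2})$. Combine this with (ii) and Theorem 3.2. □

Part (ii) is a form of the cluster effect [9]. It shows that no change of branching geometry removes this effect from the separable bound. The next two examples show that the standard rules do not satisfy Theorem 3.2.

**Example 4.1 (rectangles in the variable space).** Let $\chi=[1,2]^n$, $t(x)=(x_1+\dots+x_n)/n$, and

$$
f(x)=t(x)+\frac{9}{4t(x)}.
$$

Here $r=1$, $\kappa=2$, $v=3$ and $f-v=(t-3/2)^2/t$. On $S_k$ we have $|t-3/2|\le\sqrt{2s_k}$, and $\rho(x,y)\le\frac{13}4|t(x)-t(y)|$. Hence $P_k=O(1+s_k^{-1/2})$, and the algorithm needs $O(\epsilon^{-1/2})$ iterations in expectation, with an absolute constant.

Now consider any certificate made of axis-parallel rectangles $H\subseteq\chi$. The set $\{x\in\chi\mid|t(x)-3/2|\le\sqrt\epsilon\}$ has volume $\Omega(\sqrt\epsilon)$ for fixed $n$, and $\gamma\le2\epsilon$ on it. Suppose that $H$ contains a point $x$ of this set, and let $[t_-,t_+]$ be the range of $t$ on $H$. By (2.2),

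$$
\frac{t_+-t_-}{2}\le\big(t(x)-t_-\big)+\frac94\Big(\frac1{t(x)}-\frac1{t_+}\Big)\le2\epsilon.
$$

The number $t_+-t_-$ is the mean edge length of $H$, so $H$ has volume at most $(4\epsilon)^n$. Every rectangular rule with the separable bound, including the rule of [19], therefore needs $\Omega(\epsilon^{-(n-1/2)})$ regions. The loss is a factor of order $\epsilon^{-(n-1)}$.

**Example 4.2 (longest-edge bisection in the image space).** Let $n\ge2$, $\chi=[0,1]^n$ and $\epsilon<1$. Take the affine terms $x_j$ and $-x_j$ for each $j<n$, together with $q$ copies each of $x_n/q$ and $-x_n/q$. Then $f\equiv0$, $p=2(n-1)+2q$, $\kappa=1$ and $\Delta=2n$. By Corollary 4.1(i), $\mathbb ET=O(\epsilon^{-n})$, with a constant depending only on $n$.

Suppose instead that we always bisect the range of a ratio whose range is largest. All regions are then rectangles, and the separable bound of a rectangle is minus the sum of its edge lengths. A final rectangle has $n$th edge at most $\epsilon$. Just before this edge was last bisected, its length was at most $2\epsilon$, so all other edges had length at most $2\epsilon/q$. There are consequently at least $(q/2)^{n-1}\epsilon^{-n}$ final rectangles. For fixed $n$, the loss is a factor of order $p^{n-1}$.

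## 5. Conclusions

For the separable relaxation in fixed dimension, with denominators of bounded variation, one linear branching rule is nearly optimal on every instance. Its expected tree size is within a constant factor, plus a logarithmic term, of the smallest cover by arbitrary sets. The constant does not depend on the number of ratios or constraints. For general denominators, the same holds with the additional factor $M$ of Theorem 3.3.

The result has three limitations. The constants are exponential in $r\log r$ and have not been optimized. No numerical experiments are reported. Finally, relaxations that couple the ratios, such as sums of convex envelopes, can have much smaller certificates, and we prove nothing about optimal branching for them. Extending Theorem 3.2 to such relaxations, uniformly in the number of ratios, is a natural next problem.
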